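# An Exponential Lower Bound for Model-free Posterior Sampling via Learning Rate Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct way to make posterior sampling model-free is to keep an ensemble of Q-tables, train each on its own targets with random learning rates, and follow one randomly chosen table per episode. We prove that this scheme, in the staged form used to analyze RandQL, is not sample efficient. Take any polynomially bounded ensemble size, posterior inflation, prior mass and learning speed. There is then a Markov decision process with three states, two actions and horizon $H$ on which the expected regret after $T=\lfloor\exp(H/20)\rfloor$ episodes is $T^{1-o(1)}$. Taking the maximum over the same ensemble is known to give regret $T^{1/2+o(1)}$. The result covers Beta learning rates, bootstrap masks and Poisson weights. In the main construction, every table is optimistic at the initial state in every episode. The failure comes from a *relay*: each refresh of the noise moves an overestimate to new tables, while the old ones keep acting on it.

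## 1 Introduction

A reinforcement learning agent can estimate the transitions of its environment and plan in the estimate, or it can update Q-values directly, as Q-learning does (Watkins and Dayan, 1992). The second approach is called model-free. It needs little memory and little computation per step. With optimistic bonuses it is also sample efficient (Jin et al., 2018), and even minimax optimal (Zhang et al., 2020).

The main alternative to bonuses is posterior sampling (PSRL; Strens, 2000; Osband et al., 2013), which draws one plausible value function and follows it for an episode. With a model, it attains the minimax Bayesian rate (Goo and Hong, 2026), and the related RLSVI has polynomial worst-case regret (Russo, 2019). The usual incremental substitute for a posterior is an ensemble of *heads* that share the data, weight it randomly and learn from their own targets (Osband and Van Roy, 2015; Osband et al., 2016, 2019). In linear bandits such ensembles match Thompson sampling (Lu and Van Roy, 2017; Janz et al., 2026).

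Tiapkin et al. (2023) asked whether PSRL has a tractable and provably efficient model-free counterpart; the earlier method of Dann et al. (2021) is intractable. They showed that Beta learning rates reproduce the Dirichlet weights of PSRL, and proposed two algorithms. RandQL takes the maximum over the heads, and its staged version has regret $\widetilde O(\sqrt{H^5SAT})$. Sampled-RandQL keeps the heads separate and follows a random one. It is the closer analogue of PSRL and did slightly better in their experiment, but it was not analyzed.

Later guarantees also aggregate samples optimistically inside the Bellman backup. Wang et al. (2025) and Agrawal et al. (2025) use a maximum, and the model-based method of Cassel and Rosenberg (2026) uses a quantile. This leaves open whether aggregation is only a convenience for the proofs.

In this paper we show that it cannot simply be dropped. Our main contributions are:

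- A nearly linear regret lower bound, over exponentially many episodes, for staged Sampled-RandQL under every polynomially bounded tuning (Theorem 1).
- The relay mechanism, which defeats large and heavily inflated ensembles, including the tuning under which Staged-RandQL is efficient (Theorem 2).
- An exponential separation between incremental updates and replay, on the same MDP and with the same random weights (Proposition 1).

To our knowledge, no such lower bound was known for bootstrapped Q-learning.

## 2 Setting

We consider an episodic MDP with $S$ states, horizon $H\ge3$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions $p_h(\cdot\mid s,a)$. The set of available actions may depend on $(h,s)$ and has at most $A$ elements.

**Policy & value functions.** We write $V_h^\pi$ for the value of a policy $\pi$ from step $h$, and $V_h^\star=\max_\pi V_h^\pi$. All values at step $H+1$ are zero.

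**Learning problem.** Every episode starts in the same state $s_1$. Before episode $t$, the agent picks a policy $\pi^t$ using past data and its own randomness.

**Regret.** The regret is $\mathfrak R^T=\sum_{t\le T}\big(V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big)$.

**Additional notation.** We put $[J]=\{1,\dots,J\}$. The letter $C$ denotes sufficiently large absolute constants.

## 3 Sampled Q-learning for Tabular Environments

### 3.1 Concept

Each of $J$ heads runs Q-learning on the common stream of transitions, with its own random learning rates. A Q-value is refreshed whenever its visit count grows by a factor $1+1/\lambda$. The standard choice is $\lambda=H$.

**The relay.** Consider a deterministic corridor of about $H$ steps with a small entrance fee. At its end the agent may pay to toss a fair coin. Entering and tossing are both mistakes. After many tosses, only a few heads still believe that the coin is worth its price. Call them its *fans*.

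The fans enter and toss until the value of the coin is refreshed. The refresh draws new weights, so the new fans are almost always different heads. These heads do not enter, because their values at the entrance have not changed yet. The former fans keep entering, but they no longer toss. Nothing is learned about the coin until the change has travelled back through the corridor, which takes about $H$ refreshes of the corridor.

The coin stays in this regime for a number of refreshes proportional to $\lambda$. The corridor count is therefore multiplied by
$$(1+1/\lambda)^{\Omega(\lambda H)}=\exp(\Omega(H)).$$

**Connection with slow learning rates.** Step sizes of order $1/n$ can make Q-learning exponentially slow (Even-Dar and Mansour, 2003), and faster rates cure this (Jin et al., 2018). They do not cure the relay. A larger $\lambda$ shortens each hand-over and increases the number of hand-overs by the same factor.

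**Connection with PSRL.** Tiapkin et al. (2023) pass from PSRL to a model-free method by keeping old targets instead of recomputing them. Proposition 1 shows that this step causes the relay.

### 3.2 Algorithm

We combine their stages (their Algorithm 1) with their sampling rule and separate targets (their Algorithm 3). We also allow more general weights.

**Counts and stages.** Fix an integer $\lambda\ge H$. Let $e_k=\lfloor(1+1/\lambda)^k\lambda\rfloor$ and $N_k=\sum_{i<k}e_i$. A triple $(h,s,a)$ is in stage $k\ge0$ while its number of past visits lies in $[N_k,N_{k+1})$.

**Learning rates.** Each head, triple and stage has its own independent weights $\omega_0>0$ and $\omega_1,\dots,\omega_{e_k}\ge0$. The $i$-th learning rate of the stage is $w_i=\omega_i/(\omega_0+\dots+\omega_i)$.

**Assumption 1.** The data weights $\omega_i$, $i\ge1$, share one law with mean $1$, variance $\kappa>0$ and finite third moment. The prior weights share one law such that, for some $n_0>0$,
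$$\mathbb P(\omega_0\ge n_0/2)\ge1/2,\qquad \mathbb E\exp\big(\omega_0/(2n_0)\big)\le2.$$

The choice $\omega_i\sim\kappa\,\mathrm{Gamma}(1/\kappa)$ and $\omega_0\sim\kappa\,\mathrm{Gamma}(n_0/\kappa)$ gives the independent rates $\mathrm{Beta}(1/\kappa,(n_0+i-1)/\kappa)$ of Staged-RandQL. It satisfies the assumption when $n_0\ge\kappa$, as in the tuning of Tiapkin et al. Indeed, for $a\ge1$ the median of $\mathrm{Gamma}(a)$ exceeds $a-1/3$ (Chen and Rubin, 1986), and $(1-\frac1{2a})^{-a}\le2$. Poisson weights and masks $\mathrm{Bernoulli}(p)/p$ with $p<1$ also qualify, with any constant $\omega_0=n_0$.

> **Algorithm 1: Staged Sampled-RandQL**
>
> 1. Set $Q^j_h(s,a)=\widetilde Q^j_h(s,a)=r_h(s,a)+2(H-h)$ for all $j\in[J]$ and all triples.
> 2. In episode $t$, draw $j_t$ uniformly from $[J]$. For $h=1,\dots,H$:
>    - Play $a_h\in\arg\max_aQ^{j_t}_h(s_h,a)$, with a fixed tie-breaking rule, and observe $s_{h+1}$.
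>    - For every head $j$, with its current learning rate $w$, set
>      $\widetilde Q^j_h(s_h,a_h)\leftarrow(1-w)\widetilde Q^j_h(s_h,a_h)+w\,[r_h(s_h,a_h)+\max_aQ^j_{h+1}(s_{h+1},a)]$.
>    - If this visit ends a stage, then for every $j$ copy $\widetilde Q^j_h(s_h,a_h)$ into $Q^j_h(s_h,a_h)$ and reset it to its initial value.

### 3.3 Regret bound

We measure the size of a tuning by
$$M=\max\{H,\ J,\ \lambda,\ n_0,\ 1/n_0,\ 1/\kappa,\ \mathbb E\omega_1^3\}.$$

**Theorem 1.** *Under Assumption 1, for every tuning of Algorithm 1 there is an MDP with $S=3$ and $A=2$ such that*
$$\mathbb E\,\mathfrak R^T\ge T\exp(-C\log^{100}M)-1\qquad\text{for all }T\le\exp(H/20).$$

The main case is the following, proved in Appendix C.

**Theorem 2.** *Suppose in addition that $H\ge C\log M$, $J\ge C\log^{100}M$ and $\kappa\log J\ge C\log M$. There is an MDP with $S=3$, $A=2$ and a single random transition on which, with probability at least $1-1/M$,*
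$$\mathfrak R^T\ge T/M^C-1\qquad\text{for all }T\le\exp(H/20).$$
*On this MDP, $\max_aQ_1^j(s_1,a)\ge V_1^\star(s_1)$ for every head in every episode.*

The *replay version* of Algorithm 1 stores the transitions and weights of the last completed stage of each triple. Before every episode it recomputes each $Q^j$ backward in $h$, using current targets.

**Proposition 1.** *With the tuning and MDP of Theorem 2, the replay version satisfies $\mathfrak R^T\le M^C$ for all $T\le\exp(H/20)$, with probability at least $1-J^{-1/2}$.*

**Discussion.** Let the tuning depend on $(S,A,H,T)$ in any way that keeps $M$ polynomial in $S,A,H,\log T$. At $T=\lfloor\exp(H/20)\rfloor$, Theorem 1 gives regret $T^{1-o(1)}$ as $H\to\infty$. Hence no such tuning has a bound of the form $\mathrm{poly}(S,A,H,\log T)\,T^{1-\varepsilon}$, for any $\varepsilon>0$.

At this $T$, Theorem 1 of Tiapkin et al. (2023) takes $J$ and $\kappa$ of order $H$, and $n_0$ of order $H^2$. So Theorem 2 applies to their tuning for large $H$, whereas their bound for the maximum is $T^{1/2+o(1)}$. Their proof does not use that all actions are available in all states.

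Agrawal et al. (2025) argued informally that sampling in Q-learning can lose optimism or accumulate errors exponentially in $H$. Their scheme draws fresh noise at every step. The relay is a different effect and involves no loss of optimism at the initial state.

## 4 Small Ensembles and the Unstaged Algorithms

The tunings with small $J$ or small $\kappa\log J$ fail for a familiar reason: all heads may underestimate the best action at once, and then nobody tries it again. Kveton et al. (2019) give an argument of this kind for the bootstrap. We need the following quantitative form.

**Proposition 2.** *Under Assumption 1, let $\mu=\min\{J,\kappa\log(2J)\}$. There is an MDP with $S=3$ and $A=2$ on which Algorithm 1 has $\mathbb E\,\mathfrak R^T\ge T\exp(-C\mu)/M^C-1$ for all $T$.*

The unstaged RandQL and Sampled-RandQL, as printed in Tiapkin et al. (2023, Algorithms 2 and 3), have no inflation parameter. The same argument applies to them.

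**Proposition 3.** *Run either algorithm with prior reward $r_0=2$, and let $M=\max\{H,J,n_0,1/n_0\}$. There is an MDP with $S=3$ and $A=2$ on which $\mathbb E\,\mathfrak R^T\ge T/M^C-1$ for all $T$.*

Both propositions, and Theorem 1, are proved in Appendix D.

## 5 Conclusion

Random learning rates generate the right posterior weights. But when each head keeps its own stale targets, the head that travels to an uncertain action need not be one that wants to try it. This can cost exponentially many episodes. Our results are asymptotic in $H$, and we have not optimized the constants. Two questions remain.

**Other incremental schemes.** The proof does not cover unstaged updates with inflation, or additive reward noise. It also gives nothing when $n_0$ is of order $\sqrt T$, where the prior itself acts as a bonus.

**Amount of replay.** Bootstrapped DQN uses a replay buffer, so Theorem 1 does not apply to it. It would be useful to know how little replay suffices to stop the relay.

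# Appendix

## A Notation

Let $\Lambda=\lceil100\log M\rceil$ and $K=\lambda H$, and let $\bar\Phi$ be the standard normal upper tail. We write $x\lesssim y$ if $x\le M^ay$ for an absolute constant $a$. Note that $\kappa\le M$ and $\mathbb E\omega_0\le2n_0$. The letter $e$ always denotes a stage length.

**Centered values.** Put $q_h^j=Q_h^j-(H-h+1)/2$ and $v_h^j(s)=\max_aq_h^j(s,a)$. For a stage of length $e$, let $W_i=\omega_i/(\omega_0+\dots+\omega_e)$. The value copied at the end of that stage is
$$q_h^j(s,a)=r_h(s,a)-\tfrac12+\beta_hW_0+\sum_{i=1}^eW_i\,v^j_{h+1}(s_i'),\qquad\beta_h=\tfrac32(H-h).\tag{1}$$
Here $s'_i$ is the next state at the $i$-th visit, and $v^j_{h+1}$ is taken at the start of the episode of that visit. Initial values correspond to $W_0=1$, and we use this convention for stages with negative index. We draw all weights and transition outcomes in advance.

**Stages.** We always have $N_{k+1}\le4\lambda e_k$. For $\lambda\ge10$ we also have $e_{k+\lambda}\le3e_k$, and hence $N_k\ge\lambda e_k/3$ for $k\ge\lambda$.

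**Counting events.** Let $Z_m$ count the successes among the first $m$ events of an adapted sequence, and let $\bar Z_m$ be the sum of their conditional probabilities. Both $\exp(Z_m-2\bar Z_m)$ and $\exp(\bar Z_m/2-Z_m)$ are supermartingales. So with probability at least $1-2\exp(-\Lambda)$,
$$\bar Z_m/2-\Lambda\le Z_m\le2\bar Z_m+\Lambda\qquad\text{for all }m.\tag{2}$$

## B Weight Distribution

**Lemma 1.** *For a stage of length $e$:*

1. $\mathbb P\big(W_0\ge n_0/(n_0+4e)\big)\ge1/4$.
2. $\mathbb P(W_0>\Lambda n_0/e)\le2\exp(-\Lambda/4)+4\kappa/e$.
3. *If $I\subseteq[e]$ is fixed and $|I|\ge e/(5K)$, then $\mathbb P\big(\sum_{i\in I}W_i<1/(20K)\big)\lesssim1/e$.*

*Proof.* For the first claim, the independent events $\omega_0\ge n_0/2$ and $\sum_{i\ge1}\omega_i\le2e$ each have probability at least $1/2$.

For the second, $\mathbb P(\omega_0>\Lambda n_0/2)\le2\exp(-\Lambda/4)$, and Chebyshev's inequality gives $\mathbb P(\sum_{i\ge1}\omega_i<e/2)\le4\kappa/e$.

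For the third, the inequalities of Chebyshev and Markov give $\sum_{i\in I}\omega_i\ge|I|/2$ and $\sum_{i\ge0}\omega_i\le2e$, except with probability $\lesssim1/e$. ∎

**Lemma 2.** *Fix signs $\epsilon_1,\dots,\epsilon_e$ and $b\in(0,1/2]$. Put*
$$X=\tfrac32W_0+b\sum_{i\ge1}W_i\epsilon_i,\qquad\sigma=b\sqrt{\kappa/e},\qquad\zeta=\sum_i\epsilon_i/\sqrt{\kappa e}.$$
*Then for $|y|\le M$,*
$$-M^Ce^{-1/4}\le\mathbb P(X\ge y\sigma)-\bar\Phi(y-\zeta)\le M^C(b^2e)^{-1/4}.$$

*Proof.* The event $X\ge y\sigma$ is the event
$$\frac{\sum_{i\ge1}(\omega_i-1)\epsilon_i}{\sqrt{\kappa e}}+\zeta+\frac{3\omega_0}{2b\sqrt{\kappa e}}\ \ge\ y\,\frac{\sum_{i\ge0}\omega_i}{e}.$$
By the Berry–Esseen theorem, the first term is within Kolmogorov distance $\lesssim e^{-1/2}$ of a standard normal. The ratio on the right is within $e^{-1/4}$ of $1$, except with probability $\lesssim e^{-1/2}$. The third term is nonnegative and exceeds $(b^2e)^{-1/4}$ with probability $\lesssim(b^2e)^{-1/4}$. The claim follows because $\bar\Phi$ is Lipschitz. ∎

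## C Proof of Theorem 2

### C.1 Environment

Let $P=M^{C_0}$, where $C_0$ is large compared with all exponents hidden in $\lesssim$. We then take the constant in the hypotheses of Theorem 2 so large that
$$J^{0.01}\ge10^5\Lambda,\qquad\kappa\log J\ge10^6\Lambda,\qquad H\ge2000(\Lambda+\log P).$$
Set
$$L=H-2,\quad T_0=\exp(H/20),\quad b=1/P,\quad\bar e=P^4,\quad\Delta=b\sqrt{\kappa/\bar e},\quad\theta=\Delta\sqrt{2\log J}.$$
Let $u_1$ and $u_2$ be the first stages of length at least $\bar eJ^{0.72}$ and $\bar eJ^{0.73}$. The entrance fee is
$$\gamma=\frac{H^2n_0}{500\,e_{u_1}}.$$
Thus $\gamma\lesssim P^{-4}$, $1/\Delta\lesssim P^3$ and $\theta+\Delta\le b$. Also $u_2+L\le0.01\lambda L$.

The states are $-,0,+$, and the initial state is $+$.

| Step | State | Action | Reward | Next state |
|---|---|---|---|---|
| $1$ | $+$ | enter | $1/2-\gamma$ | $+$ |
| $1$ | $+$ | skip | $1/2$ | $0$ |
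| $H-1$ | $+$ | toss | $1/2-\theta$ | $+$ or $-$, equally likely |
| $H-1$ | $+$ | pass | $1/2$ | $0$ |
| $H$ | $\pm$ | single action | $1/2\pm b$ | none |

Everywhere else there is a single action, with reward $1/2$, that keeps the state. Skipping is optimal, and every entry adds at least $\gamma$ to the regret. By (1), $q^j(\mathrm{skip})\ge0$ and $q^j(\mathrm{pass})\ge0$ at all times. The first inequality is the optimism claim of Theorem 2.

**The corridor.** The $L$ triples that an entering episode visits at steps $1,\dots,L$ always have equal counts. We call their common stage the corridor stage. While the triple at step $h$ is in stage $u$, its targets come from stage $u-1$ of step $h+1$. Unfolding (1), during corridor stage $u$ we have
$$q^j(\mathrm{enter})=-\gamma+\Pi_u^j+\prod_{h<L}(1-W_0^h)\sum_{i\ge1}W_i^L\,v_i^j,\qquad\Pi_u^j=\sum_{h=1}^L\beta_hW_0^h\prod_{h'<h}(1-W_0^{h'}).\tag{3}$$
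Here $W^h$ denotes the weights of head $j$ for stage $u-h$ at step $h$. The number $v_i^j\ge0$ is $\max\{q^j(\mathrm{toss}),q^j(\mathrm{pass})\}$ at the $i$-th entry of corridor stage $u-L$.

The value $q^j(\mathrm{skip})$ has the same form as $\Pi^j_u$, with $H-1$ terms and with its own stage and weights. Up to episode $T_0$, all stage indices are at most $K$.

**Draws and fans.** After stage $k$ of toss, $q^j(\mathrm{toss})=X_k^j-\theta$, with $X_k^j$ as in Lemma 2. We call $(X_k^j)_{j\in[J]}$ *draw $k$*. It stays in force for the next $e_{k+1}$ tosses. Draw $-1$ is the initial value $X^j_{-1}=3/2$. The fans and strong fans of draw $k$ are
$$B_k=\{j:X_k^j\ge\theta\},\qquad B_k'=\{j:X_k^j\ge\theta+\Delta\}.$$
Only fans can toss. Given the coin outcomes, heads belong to these sets independently of each other, with probabilities that we denote by $p_k$ and $p_k'$.

Put $\alpha_k=e_k/\bar e$. Let $k_1,k_2,k_3,k_4$ be the first indices at which $\alpha_k$ reaches $0.7$, $0.76$, $0.8$ and $0.9$. Then
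$$k_3-k_2\ge0.04\lambda,\qquad k_4-k_3\ge0.11\lambda,\qquad k_4-k_1\le\lambda.$$

**Windows.** Let $u(k)$ be the corridor stage at the start of the first episode in which draw $k$ is in force. The *window* of $k$ consists of the episodes from that one until the end of corridor stage $u(k)+L-1$. It is empty if the draw is never reached.

Let $O_t$ be the set of heads that would enter in episode $t$. Let $\mathcal G_k$ be generated by all the randomness except the weights of toss in stages $k,k+1,\dots$.

**Lemma 3.** *The window of $k$, the sets $O_t$ in it and the list of heads that enter in it are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the heads belong to $B_k$ independently with probability $p_k$, and likewise to $B_k'$ with probability $p'_k$.*

*Proof.* The excluded weights affect no action or target before draw $k$ comes into force. In a corridor stage $u<u(k)+L$, formula (3) uses only values read in stage $u-L<u(k)$, which ended before that time. The values of skip depend only on their own weights and count. Induction over the episodes of the window gives the first claim. The second holds because the weights of stage $k$ are independent across heads and independent of $\mathcal G_k$. ∎

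Call draw $k$ *long* if $u(k+1)\ge u(k)+L$. Call it *$n$-slow* if fewer than $e_{k+1}$ of the first $n$ entries in its window are made by its fans. An $n$-slow draw that is eventually replaced is either long or in force for more than $n$ entries. Slowness is $\mathcal G_{k+1}$-measurable. Lemma 3 and Markov's inequality give
$$\mathbb P(\text{draw }k\text{ is not }n\text{-slow}\mid\mathcal G_k)\le np_k/e_{k+1}.\tag{4}$$

### C.2 Concentration

Let $D=J^{0.06}$. We define the following events.

- **(E1)** $\Pi_u^j\ge2\gamma$ for all $j$ and all $u\le u_1$.
- **(E2)** For all heads and triples, every stage of index at most $K$ and length $e\ge P$ has $W_0\le\Lambda n_0/e$. When such a stage is cut into $4K$ consecutive blocks of nearly equal length, each block has weight at least $1/(20K)$.
- **(E3)** $p_k'\ge J^{-\alpha_k-0.01}$ when $\alpha_k\le1$, and $p_k\le J^{-\alpha_k+0.01}$ when $1/2\le\alpha_k\le3$. Moreover, $|B_k'|\ge Jp_k'/2$ for $k<k_4$, and $|B_k|\le2J^{0.31}$ for $k_1\le k<k_4$.
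- **(E4)** If $k<k_1$, episode $t\le T_0$ is in the window of $k$ and $|O_t|\ge J^{0.98}$, then $|O_t\cap B_k'|\ge p_k'|O_t|/2$.
- **(E5)** All but at most $0.01\lambda$ draws in $[k_2,k_3)$ are $\bar eJ^{0.74}$-slow. Any $\Lambda$ consecutive draws in $[k_1,k_4)$ include one that is $\bar eJ^{0.68}$-slow.
- **(E6)** Let $I\subseteq[k_1,k_4)$ be an interval of at most $D$ indices, and let $\max I\le k<k_4-\Lambda$. Then one of $B_{k+1},\dots,B_{k+\Lambda}$ is disjoint from $\bigcup_{l\in I}B_l$.

**Lemma 4.** *These events hold together with probability at least $1-1/(2M)$.*

*Proof.* Every union bound below is over $O(M^6)$ items.

(E1) Let $w=n_0/(5e_{u_1})$. By Lemma 1, the weights $W_0^h$ with $h\le H/2$ are independently at least $w$ with probability at least $1/4$. By Hoeffding's inequality, at least $H/16$ of them are, except with probability $\exp(-H/70)$. Since $Hw\le1$, we then have
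$$\Pi_u^j\ge\tfrac{3H}4\big(1-(1-w)^{H/16}\big)\ge\tfrac{3}{128}H^2w\ge2\gamma.$$

(E2) This follows from the last two claims of Lemma 1.

(E3) By Hoeffding's inequality, with high probability every stage $k\le K$ of toss has $|\zeta|\le\sqrt{\Lambda/\kappa}\le10^{-3}\sqrt{\log J}$.

If $e_k<n_0P/20$, Lemma 1 gives $W_0\ge2b$ with probability at least $1/4$. In that case $X_k^j\ge2b$, so $p_k'\ge1/4$.

For longer stages we apply Lemma 2, with $\theta/\sigma=\sqrt{2\alpha_k\log J}$ and $\Delta/\sigma=\sqrt{\alpha_k}$. Its error is $\lesssim P^{-1/4}$ in the lower bound, and also in the upper bound when $\alpha_k\ge1/2$. The usual Gaussian tail estimates give the bounds on $p_k'$ and $p_k$. The bounds on the set sizes are Chernoff bounds, with $Jp'_k\ge J^{0.09}$ for $k<k_4$.

(E4) The set $O_t$ changes only when the corridor or skip changes stage. It therefore takes at most $2K+1$ values in a window. Apply Lemma 3 and a Chernoff bound to each value. The mean is at least $J^{0.98}J^{-0.71}$.

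(E5) For $k_2\le k<k_3$, the probability in (4) with $n=\bar eJ^{0.74}$ is at most $2J^{-0.01}$. Now apply (2). For $k_1\le k<k_4$ and $n=\bar eJ^{0.68}$, it is at most $1/2$. A given run of $\Lambda$ draws therefore fails with probability at most $2^{-\Lambda}$.

(E6) Suppose the union has at most $2J^{0.37}$ elements, as it does on (E3). Given the earlier draws, each later draw has a fan in it with probability at most $2J^{0.37}J^{-0.69}\le1/2$. A given pair $(I,k)$ therefore fails with probability at most $2^{-\Lambda}$. ∎

Below we apply (2) to five more sequences, each defined without reference to (E1)–(E6). We work on the event where all these statements hold. Its probability is at least $1-1/M$.

**Lemma 5.** *Up to episode $T_0$:*

1. *$\Pi_u^j<\gamma/2$ for $u\ge u_2$, and $q^j(\mathrm{skip})<\gamma/2$ once skip has been played $N_{u_2}$ times.*
2. *If the corridor stage is at least $u_2$ and there have been at most $12\lambda\bar e$ tosses, then $q^j(\mathrm{pass})<\gamma/2$.*
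3. *The number of episodes in which the acting head plays skip or pass at a value of at least $\Delta/2$ is $\lesssim P^3$.*

*Proof.* Consider the corridor, skip or pass, with current stage length $e\ge3P$. By (E2), the corresponding quantity $\Pi^j_u$, $q^j(\mathrm{skip})$ or $q^j(\mathrm{pass})$ is at most $4.5H^2\Lambda n_0/e$. This gives the first claim, since $e_{u_2}/e_{u_1}\ge J^{0.01}/2$. It also gives the third, since $1/\Delta\lesssim P^3$.

In the second claim, pass has been played at least $N_{u_2}/2$ times. Its last completed stage then has length at least $e_{u_2}/50$. Hence $q^j(\mathrm{pass})\le75\Lambda n_0/e_{u_2}<\gamma/2$. ∎

### C.3 Relay

Let $\tau$ be the first episode in which draw $k_4$ is in force. We show that $\tau>T_0$. Throughout this subsection we **suppose that $\tau\le T_0$** and consider only episodes before $\tau$. These contain at most $4\lambda\bar e$ tosses.

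First, while the prior still draws many heads into the corridor, the coin reaches the regime with few fans.

**Lemma 6.** *When corridor stage $u_1$ begins, the draw in force has index at least $k_1$.*

*Proof.* Suppose not, and consider the episodes before that moment. They contain $N_{u_1}\ge\lambda\bar eJ^{0.72}/3$ entries. By (E1), every head has $q^j(\mathrm{enter})\ge\gamma$ in them. By Lemma 5 they contain at most $N_{u_2}$ skips. So there are at most $8\lambda\bar eJ^{0.73}$ such episodes.

Take one of them, say $t$, with draw $k$ and corridor stage $u$. Call it *productive*, and define a set $A_t$, in two cases:

- if $u<u(k)+L$ and $|O_t|\ge J^{0.98}$, put $A_t=O_t\cap B_k'$;
- if $u>u(k)+L$, put $A_t=B_k'$.

Otherwise put $A_t=\emptyset$. By (E3) and (E4), productive episodes satisfy $|A_t|\ge J^{-0.71}|O_t|/2$.

We bound the entries in the other episodes. By (2), those with $|O_t|<J^{0.98}$ contain at most $16\lambda\bar eJ^{0.71}+\Lambda\le N_{u_1}/4$ entries. If $u=u(k)+L$, then the preceding $L-1$ corridor stages passed entirely under draw $k$, and each has length at least $e_u/3$. These groups of stages are disjoint for different $k$. So such episodes contain at most $3N_{u_1}/(L-1)\le N_{u_1}/4$ entries.

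At least $N_{u_1}/2$ entries are therefore productive. By (2), the sum of $|O_t|/J$ over productive episodes is at least $N_{u_1}/5$. Applying (2) again, the event $j_t\in A_t$ occurs at least $\lambda\bar eJ^{0.01}/70$ times.

A head in $A_t$ has $q^j(\mathrm{toss})\ge\Delta$. In the first case it enters. In the second case all the $v_i^j$ in (3) are at least $\Delta$, so $q^j(\mathrm{enter})\ge\Delta-\gamma\ge\Delta/2$. By Lemma 5, all but $\lesssim P^3$ of the episodes with $j_t\in A_t$ end in a toss. That makes more than $4\lambda\bar e\ge N_{k_1+1}$ tosses, a contradiction. ∎

Next, the effect of the prior wears off before the coin leaves this regime.

**Lemma 7.** *We have $u(k_3)\ge u_2+L$.*

*Proof.* By (E5), at least $0.03\lambda$ draws in $[k_2,k_3)$ are long or last more than $\bar eJ^{0.74}$ entries. If at least $0.01\lambda$ are long, then $u(k_3)\ge0.01\lambda L\ge u_2+L$. Otherwise the number of entries before draw $k_3$ exceeds
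$$0.01\lambda\bar eJ^{0.74}>12\lambda\bar eJ^{0.73}\ge N_{u_2+L}.\qquad∎$$

Let $\mathcal C_u$ be the set of draws in force at the entries of corridor stage $u$. It is an interval of indices. Put $U_u=\bigcup_{k\in\mathcal C_u}B_k$.

**Lemma 8.** *For $u\ge u_2+L$, only heads in $U_{u-L}$ enter during corridor stage $u$. For all $u\ge u_2$, we have $|\mathcal C_u|\le D$.*

*Proof.* If $j\notin U_{u-L}$, then every $v_i^j$ in (3) is a value of pass. By Lemma 5 these values and $\Pi_u^j$ are below $\gamma/2$. Hence $q^j(\mathrm{enter})<0\le q^j(\mathrm{skip})$, which proves the first claim.

By Lemma 6, $\mathcal C_u\subseteq[k_1,k_4)$ for $u\ge u_2$. Every draw in $\mathcal C_u$ other than the first and the last is created and replaced within stage $u$. In particular, it is not long.

Let $u_2\le u<u_2+L$. The stage has at most $3\bar eJ^{0.73}$ entries, so at most $3J^{0.05}$ of these interior draws are $\bar eJ^{0.68}$-slow. By (E5),
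$$|\mathcal C_u|\le\Lambda(3J^{0.05}+1)+2\le D.$$

For $u\ge u_2+L$ we use induction. Each interior draw is replaced, so it has a fan in $U_{u-L}$. Apply (E6) with $I=\mathcal C_{u-L}$ and $k=\min\mathcal C_u$. It shows that there are fewer than $\Lambda$ interior draws. Hence $|\mathcal C_u|\le\Lambda+1\le D$. ∎

**Lemma 9.** *At least $0.1\lambda$ draws in $[k_3,k_4)$ are long.*

*Proof.* Treat these draws in increasing order. For draw $k$, list the distinct heads that enter in its window, in order of appearance. Test them one at a time for membership in $B_k$, and stop at the first success. Then reveal the remaining weights of that draw. By Lemma 3, each test succeeds with conditional probability $p_k\le J^{-0.79}$. A draw without a success is not replaced in its window, so it is long.

We count the tests. Every head tested for draw $k$ enters while that draw is in force. By Lemmas 7 and 8, it belongs to some $B_l$ with
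$$l\in I_k:=\bigcup_{u:\,k\in\mathcal C_u}\mathcal C_{u-L}.$$
The first stage $u$ in this union contributes at most $D$ indices. Every other index of $I_k$ exceeds $\max\mathcal C_{u-L}$, so it belongs to no $I_{k'}$ with $k'<k$. Therefore
$$\sum_{k_3\le k<k_4}|I_k|\le D(k_4-k_3)+(k_4-k_1)\le2\lambda D.$$
By (E3) there are at most $4\lambda J^{0.37}$ tests. By (2) there are at most $8\lambda J^{-0.42}+\Lambda\le0.01\lambda$ successes. The claim follows from $k_4-k_3\ge0.11\lambda$. ∎

Lemma 9 gives $u(k_4)\ge0.1\lambda L$. The number of entries before $\tau$ is then at least
$$e_{u(k_4)-1}\ge(1+1/\lambda)^{0.1\lambda L}\ge2^{0.1L}>T_0.$$
This contradicts $\tau\le T_0$. **Hence $\tau>T_0$.**

### C.4 Regret Bound

*Proof of Theorem 2.* We claim that in every episode up to $T_0$, some head has $q^j(\mathrm{enter})\ge\gamma$. For corridor stages $u\le u_1$, this is (E1).

Let $u>u_1$. At most $K$ draws are in force during stage $u-L$. One of them covers a run of at least a fraction $1/K$ of its entries, and so covers a whole block from (E2). Since $\tau>T_0$, this draw has index below $k_4$. By (E3) it has a strong fan $j$.

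The value of head $j$ at step $L$ after stage $u-L$ is then at least $\Delta/(20K)$. Each earlier step mixes this value with some $\beta_h\ge1$. Hence
$$q^j(\mathrm{enter})\ge\Delta/(20K)-\gamma\ge\gamma,$$
which proves the claim.

By (2), the acting head has $q^{j_t}(\mathrm{enter})\ge\gamma$ in at least $T/(2J)-\Lambda$ of the first $T$ episodes. By Lemma 5, it skips in at most $N_{u_2}$ of them. Thus
$$\mathfrak R^T\ge\gamma\,\big(T/(2J)-\Lambda-N_{u_2}\big)_+.$$
Replace $\gamma$ by $\min\{\gamma,1/(\Lambda+N_{u_2})\}$, which is at least $M^{-C}$. This gives the theorem. ∎

*Proof of Proposition 1.* The events (E2) and (E3) involve only weights and coin outcomes, and Lemma 5 uses only (E2). They therefore apply to the replay version as well.

The first draw with $\alpha_k\ge2$ has no fans, except with probability $J^{-0.99}$. On that event there are at most $12\lambda\bar e$ tosses.

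With replay, formula (3) holds with the *current* value $\max\{q^j(\mathrm{toss}),q^j(\mathrm{pass})\}$ in place of each $v_i^j$. From corridor stage $u_2$ on, Lemma 5 shows that a head enters only if this value exceeds $\gamma/2$. Such a head tosses. So there are at most $N_{u_2}+12\lambda\bar e\le M^C$ entries, and each costs at most $1$. ∎

## D Proofs for Small Ensembles

Both propositions use the MDP of Appendix C.1 with three changes. Step $1$ has only the action enter, with no fee. We take $b=1/4$. Toss has reward $1/2+g$, for a small $g>0$ chosen below.

Tossing is now optimal, and each pass costs $g$. Suppose that all heads would have $q^j(\mathrm{toss})<0$ after $N$ tosses. Since $q^j(\mathrm{pass})\ge0$, there are then at most $N$ tosses in the whole run. If this event has probability at least $p$, then
$$\mathbb E\,\mathfrak R^T\ge pg\,(T-N)_+\ge T\min\{pg,1/N\}-1.\tag{5}$$

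*Proof of Proposition 2.* Let $k$ be the first stage with $e_k\ge M^{C_0}\exp(C_0\mu)$, for a large constant $C_0$. Put $g=b\sqrt{\kappa/e_k}$ and $N=N_{k+1}$. We need $X_k^j<-g$ for all $j$, and we use Lemma 2 with $y=-1$.

Suppose $\mu=J$. We have $\zeta\le0$ with probability at least $1/2$. Given this, each head independently has $X^j_k<-g$ with probability at least $0.15$.

Suppose $\mu=\kappa\log(2J)$, and put $z=1+\sqrt{2\log(4J)}$. By the Berry–Esseen theorem,
$$\mathbb P(\zeta\le-z)\ge\bar\Phi(z\sqrt\kappa)-Ce_k^{-1/2}\ge\exp(-C(\mu+1)).$$
Given this, each head has $X^j_k\ge-g$ with probability at most $1/(2J)$.

In both cases $p\ge\exp(-C(\mu+1))$, and (5) applies. ∎

*Proof of Proposition 3.* In both algorithms, the centered value of toss for one head is $g+X_n$ after $n$ tosses, where
$$X_{n+1}=(1-w_n)X_n+w_n\big(\mathring w_nY_n+\tfrac32(1-\mathring w_n)\big).$$
Here $Y_n=\pm b$, $w_n\sim\mathrm{Beta}(H,n)$ and $\mathring w_n\sim\mathrm{Beta}(n,n_0)$, with $w_0=1$ and $\mathring w_0=0$.

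Let $N=\lceil M^{C_0}\rceil$, $\eta_n=H/(H+n)$ and $a_n=\eta_n\prod_{n<i<N}(1-\eta_i)$. The $a_n$ increase with $n$, sum to $1$ and are at most $H/N$. Put $g=(\sum_na_n^2)^{1/2}$, so that $1/N\le g^2\le H/N$. Unfolding the recursion gives
$$X_N=\sum_{n<N}a_nY_n+\sum_{n<N}a_n\Big(\frac{w_n}{\eta_n}-1\Big)(Y_n-X_n)+\sum_{n<N}a_n\frac{w_n}{\eta_n}(1-\mathring w_n)\big(\tfrac32-Y_n\big).$$

Condition on the coin outcomes. The second sum is a martingale, with $|Y_n-X_n|\le2$ and $\mathbb E(w_n/\eta_n)^m\le m!$ for all $m$. By Bernstein's inequality it exceeds $Cg\sqrt{\log(8J)}$ with probability at most $1/(8J)$. The third sum is nonnegative with mean $\lesssim(\log N)/N$. It therefore reaches $g$ with probability at most $1/(8J)$.

The first sum is common to all heads. By the Berry–Esseen theorem, it is at most $-g\big(2+C\sqrt{\log(8J)}\big)$ with probability at least $M^{-C}$. Thus all heads have $X_N<-g$ with probability at least $M^{-C}/2$, and (5) applies. ∎

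*Proof of Theorem 1.* If $H<C\log M$, then $T\le M^C$, and the claimed bound is nonpositive once its constant is large enough. If all three hypotheses of Theorem 2 hold, we apply that theorem and use $\mathfrak R^T\ge0$. In the remaining case $\mu\le2C\log^{100}M$, and Proposition 2 gives the bound. ∎
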